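# A Short Proof of Constant Delay Enumeration for Ontology-Mediated Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider ontology-mediated queries that consist of a set of guarded TGDs and a conjunctive query that is both acyclic and free-connex acyclic. Lutz and Przybyłko proved that their complete answers, and their minimal partial answers with one or with multiple wildcards, can be enumerated with linear preprocessing and constant delay in data complexity. We give a short proof of this theorem, in the same machine model and with the same memory guarantees. The original algorithm maintains its data structures so that it never runs into a non-minimal answer. We show that this is unnecessary. Each answer makes only constantly many others redundant, so one may list candidates with the most informative ones first, discard the redundant ones, and hide the resulting gaps with a queue. The same argument handles both kinds of wildcards.

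## 1 Introduction

An ontology-mediated query (OMQ) evaluates a conjunctive query (CQ) over a database together with background knowledge, here given by guarded tuple-generating dependencies (TGDs). Such an ontology may imply that an object exists without naming it. To report these objects, Lutz and Przybyłko [9] introduced *partial answers*, in which wildcards stand for unnamed objects. One version uses a single wildcard $\ast$. The other uses wildcards $\ast_1,\ast_2,\dots$ and can thus say that two unnamed objects are equal. In both versions one wants the *minimal* partial answers, those that cannot be made more informative.

**Example 1.1.** Take the TGD $\mathsf{Paper}(x)\to\exists y\,\mathsf{ReviewedBy}(x,y)$, the CQ $q(x,y)=\mathsf{ReviewedBy}(x,y)$, and the database
$$\mathsf{Paper}(p_1),\qquad \mathsf{Paper}(p_2),\qquad \mathsf{ReviewedBy}(p_1,\mathsf{ann}).$$
Evaluating $q$ on the chase and writing $\ast$ for nulls gives
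$$(p_1,\mathsf{ann}),\qquad (p_1,\ast),\qquad (p_2,\ast).$$
The first and third tuples are the minimal partial answers. The second is made redundant by the first.

The main result of [9] concerns OMQs with guarded TGDs whose CQ is acyclic and free-connex acyclic. It says that complete answers and both kinds of minimal partial answers can be enumerated with constant delay after linear preprocessing, with constant additional memory in the case of complete answers (Theorems 4.1(1), 5.2 and 6.1 there). After normalization, this also covers the description logic $\mathcal{ELI}$.

The difficult part of the proof in [9] is minimality. For a single wildcard, the algorithm builds lists of so-called progress trees, sorts them, and deletes trees after every output. One must show that the deletions suppress exactly the non-minimal answers and never empty a list. For multiple wildcards, a second algorithm combines the first with a testing procedure and with 'balls' and 'cones' of tuples. We know of no other proof. The later extension to functional roles [10] calls these algorithms as a black box.

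The aim of this paper is to replace that machinery with a counting argument. In Example 1.1, the time wasted on $(p_1,\ast)$ can be charged to $(p_1,\mathsf{ann})$. A tuple has only constantly many weakenings, so each answer is charged only constantly often. If more informative tuples come first, then a constant fraction of *every prefix* of the list is minimal, and a queue turns this into constant delay. The procedure that generates the list can therefore ignore minimality. It need only enumerate ordinary acyclic joins, one for each choice of the variables that are mapped to nulls.

We now outline the proof and the origin of its ingredients. In Section 3, we remove the ontology and the quantified variables, which settles the case of complete answers. The ideas here are known. We use a variant of the query-directed chase of [9], computed as there from a Horn formula. We verify it by gluing local models, a standard technique for guarded rules (see [2]), and then apply the usual semi-join reduction for free-connex queries [1, 3, 11].

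Section 4 proves two lemmas and derives the single-wildcard case. The first lemma is the counting argument. Its queue is the device behind the Cheater's Lemma of Carmeli and Kröll [7], see also [6], and a table that marks weakenings already occurs in the multi-wildcard algorithm of [9]. The second lemma contracts each part of the query that is connected through nulls into one atom. Such parts are the 'excursions' of [9] and resemble the tree witnesses used in query rewriting, see [4]. Our contribution is the charging of discarded tuples to minimal ones, which lets these simple tools suffice. Section 5 obtains the multi-wildcard case from the same two lemmas by adding one loop.

We assume no result of [9]. The two lemmas of Section 3 are proved in full in the appendix.

## 2 Preliminaries

**Instances.** Let $\mathbf C$ and $\mathbf N$ be disjoint infinite sets of *constants* and *nulls*. An *instance* is a set of relational facts over $\mathbf C\cup\mathbf N$, and a *database* is a finite instance without nulls. We write $\mathsf{adom}(I)$ for the set of constants and nulls in $I$, and $I|_G$ for the set of facts of $I$ all of whose arguments lie in $G$. Homomorphisms are always the identity on constants, and $I\to J$ means that there is one from $I$ to $J$.

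**Conjunctive Queries.** A CQ $q(\bar x)$ is a finite non-empty set of atoms over variables and constants, with a tuple $\bar x$ of *answer variables* from its set of variables $\mathsf{var}(q)$. Repetitions in $\bar x$ are allowed. We let $|q|$ be the number of atoms, and $q(I)$ the set of tuples $h(\bar x)$ with $h$ a homomorphism from $q$ to $I$. The CQ is *full* if all its variables occur in $\bar x$.

A *join tree* of $q$ is a tree on its atoms in which, for each variable, the atoms containing that variable are connected. The CQ is *acyclic* if it has a join tree. It is *free-connex acyclic* if $q\cup\{R(\bar x)\}$ has one, for a fresh symbol $R$.

**TGDs and OMQs.** A TGD is a constant-free sentence $\forall\bar x\bar y\,(\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z))$, where the *body* $\phi$ and the *head* $\psi$ are conjunctions of atoms. It is *guarded* if the body is empty or has an atom, the *guard*, that contains all body variables.

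An OMQ is a triple $Q=(\mathcal O,\mathbf S,q_0)$ of a finite set of TGDs, a finite schema for the input databases, and a CQ. It belongs to $(\mathbb G,\mathbb{CQ})$ if all its TGDs are guarded, and it inherits the acyclicity properties of $q_0$. A *model of $D$ and $\mathcal O$* is an instance that contains the database $D$ and satisfies $\mathcal O$. The *chase* $\mathsf{ch}_{\mathcal O}(D)$ is such a model. It uses only constants of $D$ and maps homomorphically to every model of $D$ and $\mathcal O$ [5].

**Partial Answers.** Let $\mathcal W=\{\ast_1,\ast_2,\dots\}$. We use tuples of two *kinds*. A *single-wildcard tuple* has entries in $\mathbf C\cup\{\ast\}$. A *multi-wildcard tuple* has entries in $\mathbf C\cup\mathcal W$, with its wildcards numbered $1,2,\dots$ in order of first occurrence. For $\bar c$ of either kind and an arbitrary tuple $\bar a$ of the same length, write $\bar a\preceq\bar c$ if

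- (i) $a_i=c_i$ whenever $c_i\in\mathbf C$, and
- (ii) $a_i=a_j$ whenever $c_i=c_j\in\mathcal W$.

This is a partial order on the tuples of each kind, and $\prec$ denotes its strict part. Directly from the definition, for every map $f$ that fixes the constants,
$$\bar a\preceq\bar c\quad\text{implies}\quad f(\bar a)\preceq\bar c. \tag{$\dagger$}$$

A tuple $\bar c$ of either kind with constants from $\mathsf{adom}(D)$ is a *partial answer* to $Q$ on $D$ if for every model $I$ of $D$ and $\mathcal O$ there is an $\bar a\in q_0(I)$ with $\bar a\preceq\bar c$. It is *minimal* if no partial answer of the same kind is strictly below it. The partial answers without wildcards are the *complete answers*.

Our order allows wildcards to be merged, as in $(a,\ast_1,\ast_2,\ast_1)\prec(a,\ast_1,\ast_2,\ast_3)$. This is the order used in the examples and proofs of [9], although the condition displayed there omits the case of two different wildcards in the same position.

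**Machine Model and Enumeration.** As in [9], we use a unit-cost RAM with registers of logarithmic length and zero-initialized memory. It provides constant-time lookup tables indexed by tuples of constant length. The words 'constant' and 'linear' hide factors that are computable from $Q$. A problem is in $\mathsf{DelayC}_{\mathsf{lin}}$ if, after preprocessing in time linear in $\|D\|$, its solutions can be output without repetition and with constant delay. It is in $\mathsf{CD}{\circ}\mathsf{Lin}$ if, moreover, the enumeration phase needs only constant additional memory.

**Results Used.** Besides the above properties of the chase, we rely on three classical results.

- **(F1)** Given a finite set $\mathcal O$ of guarded TGDs, a database $A$ and a finite instance $P$, it is decidable whether $P\to\mathsf{ch}_{\mathcal O}(A)$. This is CQ answering under guarded TGDs [5]. (An empty body can be replaced by a fresh nullary atom that is added to $A$.) We apply it only to inputs of constant size.
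- **(F2)** The least model of a set of definite propositional Horn clauses is computable in linear time [8].
- **(F3)** Without ontologies, enumerating the answers to a full acyclic CQ on a database is in $\mathsf{CD}{\circ}\mathsf{Lin}$ [1, 3].

## 3 Enumeration of Complete Answers

We begin with complete answers, which we treat by a reduction that also underlies the next two sections.

**Theorem 3.1.** *For acyclic and free-connex acyclic OMQs from $(\mathbb G,\mathbb{CQ})$, the complete answers can be enumerated in $\mathsf{CD}{\circ}\mathsf{Lin}$.*

For the rest of the paper, fix such an OMQ $Q=(\mathcal O,\mathbf S,q_0)$ with answer variables $\bar x$, and let $D$ be the input database.

**Proposition 3.2.** *In linear time one can compute a full acyclic CQ $q(\bar x)$, which depends only on $Q$, and a finite instance $U$ such that*

1. *every null occurs in at most $d=|q_0|^2$ facts of $U$;*
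2. *a tuple $\bar c$ of either kind is a partial answer to $Q$ on $D$ if and only if $\bar a\preceq\bar c$ for some $\bar a\in q(U)$.*

We obtain $U$ in two steps, both proved in the appendix. The first attaches to each fact of $D$ copies of the small instances that are implied around it.

**Lemma 3.3.** *In linear time one can compute an instance $U_0$ with constants from $\mathsf{adom}(D)$, in which every null occurs in at most $|q_0|$ facts, such that*

- *(a) $U_0\to J$ for every model $J$ of $D$ and $\mathcal O$;*
- *(b) there is a model $I$ of $D$ and $\mathcal O$ such that $F\to U_0$ for all $F\subseteq I$ with $|F|\le|q_0|$.*

The second step projects away the quantified variables.

**Lemma 3.4.** *From a finite instance $U_0$ one can compute in linear time a full acyclic CQ $q(\bar x)$, which depends only on $q_0$, and an instance $U$ with $q(U)=q_0(U_0)$. A null that occurs in $e$ facts of $U_0$ occurs in at most $e\cdot|q_0|$ facts of $U$.*

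*Proof of Proposition 3.2.* Apply the two lemmas in turn. Point 1 is immediate, and it suffices to prove Point 2 for $q_0(U_0)$.

Let $\bar a\in q_0(U_0)$ and $\bar a\preceq\bar c$. Then the constants of $\bar c$ lie in $\mathsf{adom}(D)$. For any model $J$, (a) gives a homomorphism $f$ from $U_0$ to $J$. We have $f(\bar a)\in q_0(J)$, and $f(\bar a)\preceq\bar c$ by $(\dagger)$. So $\bar c$ is a partial answer.

Conversely, let $\bar c$ be a partial answer and let $I$ be as in (b). There is a homomorphism $h$ from $q_0$ to $I$ with $h(\bar x)\preceq\bar c$, and (b) gives a homomorphism $f$ from its image $h(q_0)$ to $U_0$. Then $f(h(\bar x))\in q_0(U_0)$, and $f(h(\bar x))\preceq\bar c$ by $(\dagger)$. ∎

*Proof of Theorem 3.1.* By Point 2, the complete answers are the null-free tuples in $q(U)$. Since $q$ is full, these form the set $q(U|_{\mathbf C})$. Apply (F3). ∎

From now on, $q$ and $U$ are those of Proposition 3.2.

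## 4 Enumeration with a Single Wildcard

**Theorem 4.1.** *For acyclic and free-connex acyclic OMQs from $(\mathbb G,\mathbb{CQ})$, the minimal partial answers with a single wildcard can be enumerated in $\mathsf{DelayC}_{\mathsf{lin}}$.*

We need two lemmas, which we state so that they also apply to multi-wildcards. The first takes care of minimality.

**Lemma 4.2.** *Let $\bar c_1,\dots,\bar c_m$ be distinct tuples of the same kind and of length $k=|\bar x|$, such that $\bar c_i\prec\bar c_j$ implies $i<j$. If this list can be generated with constant delay, then so can the sublist of its $\preceq$-minimal members.*

*Proof.* Let $K=(k+1)^k$. A tuple $\bar c$ has at most $K$ tuples $\bar c'\succeq\bar c$ of its kind, because each entry $c'_i$ is either $c_i$ or one of at most $k$ wildcards. These tuples can be listed in constant time. We keep a queue and a lookup table of *marked* tuples, both initially empty, and proceed as follows.

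> **for** $t=1,\dots,m$:
> 1. generate $\bar c_t$;
> 2. if $\bar c_t$ is unmarked, append it to the queue and mark all $\bar c'\succeq\bar c_t$ of its kind;
> 3. if $K$ divides $t$, remove the first tuple from the queue and output it.
>
> Finally, output the tuples left in the queue.

A minimal member of the list is unmarked when it is generated, since no other member is below it. A non-minimal member lies above a minimal one, which was generated earlier and has marked it. Hence exactly the minimal members enter the queue.

After Step 2 of round $t$, the $t$ distinct tuples $\bar c_1,\dots,\bar c_t$ are all marked. Each tuple that entered the queue caused at most $K$ marks, so at least $t/K$ tuples have entered it. When $t=jK$, only $j-1$ tuples have been removed before, so Step 3 finds the queue non-empty. Each round takes constant time, and thus the delay is constant. ∎

The second lemma supplies the list. A *pattern* is a partition $\pi$ of a set $V\subseteq\mathsf{var}(q)$. We write $[V]$ for the partition of $V$ into singletons. A homomorphism $h$ from a set of atoms $p\subseteq q$ to $U$ *follows* $\pi$ if, for all $x,y\in\mathsf{var}(p)$,

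- $h(x)$ is a null if and only if $x\in V$, and
- $h(x)=h(y)$ whenever $x$ and $y$ lie in the same block of $\pi$.

Let $\bar y_V$ list the variables in $\mathsf{var}(q)\setminus V$ in a fixed order, and set
$$H_\pi=\{\,h(\bar y_V)\mid h\text{ is a homomorphism from }q\text{ to }U\text{ that follows }\pi\,\}.$$

**Lemma 4.3.** *Let $\pi$ be a partition of $V\subseteq\mathsf{var}(q)$. After linear preprocessing,*

1. *membership in $H_\pi$ can be tested in constant time;*
2. *if $\pi=[V]$, then $H_\pi$ can be enumerated with constant delay.*

*Proof.* Call two atoms of $q$ *linked* if some block of $\pi$ has a variable in each of them. The connected components of this relation partition $q$. For a component $p$, let $\bar y_p$ list its variables outside $V$, and let $R_p$ be a fresh relation symbol. Define
$$q_\pi(\bar y_V)=\bigwedge_p R_p(\bar y_p),\qquad U_\pi=\{R_p(h(\bar y_p))\mid p\text{ a component},\ h\colon p\to U\text{ follows }\pi\}.$$

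We claim that $H_\pi=q_\pi(U_\pi)$. For '$\subseteq$', restrict a homomorphism to the components. For '$\supseteq$', take an answer to $q_\pi$ and a witnessing homomorphism for each component. The witnesses agree on the variables outside $V$, and all atoms that meet a given block lie in one component. So the union of the witnesses is a homomorphism from $q$ to $U$ that follows $\pi$.

The database $U_\pi$ is computable in linear time. First store, for each null, the at most $d$ facts that contain it. Order the atoms of a component $p$ so that each, except the first, is linked to an earlier one. Now build the homomorphisms that follow $\pi$ atom by atom. The first atom has at most $|U|$ possible images. Every later atom must be sent to a fact containing a null that has already been chosen, so it has at most $d$. We thus inspect at most $|U|\cdot d^{|p|-1}$ combinations, removing duplicate results with a lookup table.

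Since $q_\pi$ is full, Point 1 takes one lookup in $U_\pi$ per component.

For Point 2, it suffices by (F3) to show that $q_{[V]}$ is acyclic. Here two atoms are linked exactly if they share a variable from $V$. In a join tree of $q$, the atoms that contain a given variable form a subtree, and hence so does each component. Contract every component to a single node. The result is a tree, and the nodes that contain a given variable of $\bar y_V$ are still connected. It is therefore a join tree of $q_{[V]}$. ∎

*Proof of Theorem 4.1.* For $V\subseteq\mathsf{var}(q)$ and $\bar b\in H_{[V]}$, form a *candidate* from $\bar x$ by substituting $\bar b$ for $\bar y_V$ and $\ast$ for the variables in $V$. The candidates are exactly the tuples of $q(U)$ with their nulls replaced by $\ast$. By Point 2 of Proposition 3.2 and $(\dagger)$,

- (C1) every candidate is a partial answer, and
- (C2) for every partial answer $\bar c$ there is a candidate $\bar c'\preceq\bar c$.

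It follows that the minimal partial answers are exactly the minimal candidates.

In the preprocessing phase, compute $q$ and $U$ and run the preprocessing of Lemma 4.3 for the constantly many patterns. In the enumeration phase, go through the sets $V$ in order of non-decreasing size, and for each generate its candidates by enumerating $H_{[V]}$. This has constant delay. There are no repetitions, since a candidate determines $V$ and $\bar b$. If one candidate is strictly below another, then its set $V$ is strictly smaller, so it is generated first. Apply Lemma 4.2. ∎

## 5 Enumeration with Multi-Wildcards

**Theorem 5.1.** *For acyclic and free-connex acyclic OMQs from $(\mathbb G,\mathbb{CQ})$, the minimal partial answers with multi-wildcards can be enumerated in $\mathsf{DelayC}_{\mathsf{lin}}$.*

We now need all patterns. They cannot simply be handled one after the other using (F3), because $q_\pi$ may be cyclic.

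**Example 5.2.** Let $q$ be the full CQ with atoms $R_1(u,x)$, $R_2(x,y)$, $R_3(y,z)$, $R_4(z,v)$, and let $\pi$ have the single block $\{u,v\}$. The first and last atoms form one component, so $q_\pi$ is a triangle on $x,y,z$.

However, $H_\pi\subseteq H_{[V]}$ for every partition $\pi$ of $V$. We may thus enumerate $H_{[V]}$ and merely test the other partitions.

*Proof of Theorem 5.1.* For a partition $\pi$ of $V$ and $\bar b\in H_\pi$, form the *candidate* $\pi(\bar b)$ from $\bar x$ as follows. Substitute $\bar b$ for $\bar y_V$, and give each block of $\pi$ its own wildcard, numbered in order of first occurrence. The candidate determines both $\pi$ and $\bar b$.

Conditions (C1) and (C2) hold again, by Point 2 of Proposition 3.2. For (C1), if $h$ witnesses $\bar b\in H_\pi$, then $h(\bar x)\preceq\pi(\bar b)$. For (C2), let $h$ be a homomorphism from $q$ to $U$ with $h(\bar x)\preceq\bar c$. Let $V=h^{-1}(\mathbf N)$, and let $\pi$ group the variables in $V$ by their value under $h$. The candidate $\pi(h(\bar y_V))$ arises from $h(\bar x)$ by renaming nulls to wildcards, so it is $\preceq\bar c$ by $(\dagger)$. It thus suffices to enumerate the minimal candidates.

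The preprocessing phase is as before. We generate the candidates with three nested loops:

> **for** $V\subseteq\mathsf{var}(q)$, by non-decreasing size:
> &emsp;**for** $\bar b\in H_{[V]}$:
> &emsp;&emsp;**for** each partition $\pi$ of $V$, by non-decreasing number of blocks:
> &emsp;&emsp;&emsp;**if** $\bar b\in H_\pi$ **then** generate $\pi(\bar b)$.

Since $H_\pi\subseteq H_{[V]}$, every candidate is generated exactly once. The delay is constant by Lemma 4.3, because each $\bar b$ yields at least the candidate for $\pi=[V]$.

It remains to check the order. Suppose that $\pi(\bar b)\prec\pi'(\bar b')$, where $\pi$ partitions $V$ and $\pi'$ partitions $V'$. Condition (i) in the definition of $\preceq$ gives $V\subseteq V'$. If the inclusion is strict, the outer loop generates $\pi(\bar b)$ first. Otherwise $\bar b=\bar b'$ by (i), and every block of $\pi'$ lies in a block of $\pi$ by (ii). As $\pi\ne\pi'$, the partition $\pi$ has fewer blocks, and the inner loop generates $\pi(\bar b)$ first. Apply Lemma 4.2. ∎

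## 6 Conclusions

Theorems 3.1, 4.1 and 5.1 together give the main result of [9]. Since Lemma 4.2 preserves the order of its input, our algorithms output the complete answers first, which in [9] takes a separate argument.

After Lemma 3.3, the running times depend on just one property of the chase: every null occurs in boundedly many facts. The algorithms therefore apply to acyclic and free-connex acyclic CQs on any class of finite instances with this property, including the chase-like instances with bounded pieces used in [10].

The table and queue of Lemma 4.2 grow during enumeration. Our proof thus does not settle the question from [9] of whether minimal partial answers can be enumerated in $\mathsf{CD}{\circ}\mathsf{Lin}$.

## References

[1] G. Bagan, A. Durand, and E. Grandjean. On acyclic conjunctive queries and constant delay enumeration. In *Proc. CSL*, 2007.

[2] V. Bárány, M. Benedikt, and B. ten Cate. Some model theory of guarded negation. *J. Symb. Log.* 83(4), 2018. arXiv:2005.06299.

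[3] C. Berkholz, F. Gerhardt, and N. Schweikardt. Constant delay enumeration for conjunctive queries: a tutorial. *ACM SIGLOG News* 7(1), 2020.

[4] M. Bienvenu, S. Kikot, R. Kontchakov, V. Podolskii, and M. Zakharyaschev. Ontology-mediated queries: combined complexity and succinctness of rewritings via circuit complexity. *J. ACM* 65(5), 2018. arXiv:1605.01207.

[5] A. Calì, G. Gottlob, and M. Kifer. Taming the infinite chase: query answering under expressive relational constraints. *J. Artif. Intell. Res.* 48:115–174, 2013.

[6] F. Capelli and Y. Strozecki. From amortized to worst case delay in enumeration algorithms. arXiv:2108.10208.

[7] N. Carmeli and M. Kröll. On the enumeration complexity of unions of conjunctive queries. In *Proc. PODS*, 2019. arXiv:1812.03831.

[8] W. F. Dowling and J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *J. Log. Program.* 1(3), 1984.

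[9] C. Lutz and M. Przybyłko. Efficiently enumerating answers to ontology-mediated queries. In *Proc. PODS*, 2022. arXiv:2203.09288.

[10] C. Lutz and M. Przybyłko. Efficient answer enumeration in description logics with functional roles. In *Proc. AAAI*, 2023. arXiv:2211.15248.

[11] M. Yannakakis. Algorithms for acyclic database schemes. In *Proc. VLDB*, 1981.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.3

We consider only facts whose relation symbols occur in $Q$. A *bag* is the empty set or the set of constants of a fact of $D$. There are linearly many bags, and constantly many facts over each.

**Construction.** View the facts over bags as propositional variables. Let $\theta$ be the Horn formula that consists of

- a unit clause for each fact of $D$, and
- the clause $\bigwedge A\to\alpha$ for each bag $G$, each set $A$ of facts over $G$, and each null-free fact $\alpha\in\mathsf{ch}_{\mathcal O}(A)$.

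Note that such an $\alpha$ is again a fact over $G$. Let $B$ be the least model of $\theta$, viewed as a database. For each bag $G$, put $I_G=\mathsf{ch}_{\mathcal O}(B|_G)$, with disjoint sets of nulls for distinct bags. The instances $I_G$ may be infinite and are not computed.

For each bag $G$, consider the sets $P$ of at most $|q_0|$ facts over $G\cup\mathbf N$. Up to renaming of nulls, there are constantly many. Whenever $P\to I_G$, add to $U_0$ a copy of $P$ with fresh nulls.

Each bag contributes constantly many clauses and copies, and (F1) finds them in constant time. By (F2), $B$ is computable in linear time, and hence so is $U_0$. Every null of $U_0$ belongs to one copy and thus occurs in at most $|q_0|$ facts.

**Point (a).** Let $J$ be a model of $D$ and $\mathcal O$. For every database $A\subseteq J$ we have $\mathsf{ch}_{\mathcal O}(A)\to J$. Thus the facts of $J$ satisfy $\theta$, and $B\subseteq J$. This in turn gives $I_G\to J$ for all bags $G$, so every copy in $U_0$ maps to $J$. Distinct copies share no nulls, and therefore $U_0\to J$.

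**Point (b).** Let $I=\bigcup_G I_G$. Then $D\subseteq I$. We first observe:

> If all arguments of a fact $\alpha\in I$ lie in $\mathsf{adom}(I_G)$, then $\alpha\in I_G$.

If $\alpha$ contains a null, this holds because distinct bags have disjoint nulls. Otherwise, $\alpha$ is a null-free fact of some $I_{G'}$. The clause of $\theta$ for $A=B|_{G'}$ then gives $\alpha\in B$. The constants of $I_G$ lie in $G$, and so $\alpha\in B|_G\subseteq I_G$.

Now take a homomorphism from the body of a TGD in $\mathcal O$ to $I$. It sends the guard into some $I_G$; if the body is empty, take $G=\emptyset$. By the observation, it sends the whole body into $I_G$. As $I_G$ satisfies $\mathcal O$, the homomorphism extends to the head. Hence $I$ is a model of $D$ and $\mathcal O$.

Finally, let $F\subseteq I$ with $|F|\le|q_0|$. By construction, $U_0$ contains a copy of each set $F\cap I_G$. These sets cover $F$ and share no nulls, so the maps onto their copies combine to a homomorphism from $F$ to $U_0$. ∎

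### A.2 Proof of Lemma 3.4

Since $q_0$ is free-connex acyclic, $q_0\cup\{R(\bar x)\}$ has a join tree. Root it at $R(\bar x)$. For $\alpha\in q_0$, let $p_\alpha$ be the set of atoms in the subtree rooted at $\alpha$. Let $M_\alpha$ consist of the restrictions to $\mathsf{var}(\alpha)$ of the homomorphisms from $p_\alpha$ to $U_0$.

By the join tree property, a homomorphism $g$ from $\{\alpha\}$ to $U_0$ lies in $M_\alpha$ if and only if, for each child $\beta$ of $\alpha$, it agrees with some member of $M_\beta$ on $\mathsf{var}(\alpha)\cap\mathsf{var}(\beta)$. Using lookup tables, all sets $M_\alpha$ can thus be computed bottom-up in linear time.

Let $\bar x_\alpha$ list the answer variables in $\alpha$, let $R_\alpha$ be a fresh relation symbol, and define
$$q(\bar x)=\bigwedge_{\alpha\in q_0}R_\alpha(\bar x_\alpha),\qquad U=\{R_\alpha(g(\bar x_\alpha))\mid \alpha\in q_0,\ g\in M_\alpha\}.$$
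The CQ $q$ is full. It is acyclic because $q_0$ has a join tree, and replacing each $\alpha$ by $R_\alpha(\bar x_\alpha)$ turns it into one of $q$. Each $g\in M_\alpha$ is determined by the fact $g(\alpha)\in U_0$. So a null that occurs in $e$ facts of $U_0$ occurs in at most $e$ facts of each of the $|q_0|$ relations $R_\alpha$.

Restricting a homomorphism to the answer variables shows $q_0(U_0)\subseteq q(U)$. Conversely, let $h$ be a homomorphism from $q$ to $U$. For each child $\alpha$ of the root, there is a homomorphism $h_\alpha$ from $p_\alpha$ to $U_0$ that agrees with $h$ on $\bar x_\alpha$. By the join tree property, every answer variable of $p_\alpha$ occurs in $\alpha$, and every variable shared by two of these subtrees is an answer variable. The union of the $h_\alpha$ is therefore a homomorphism from $q_0$ to $U_0$ that maps $\bar x$ to $h(\bar x)$. ∎
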